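# Learning with Rejection for Polynomial Classifiers and Rejectors: A Quasi-Polynomial Approximation Scheme under Gaussian-Smooth Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of competing with the best pair of a classifier and a rejector when both are polynomials of fixed degree. The labels are arbitrary, and the inputs in $\mathbb R^n$ have density at most $1/\sigma$ times the standard Gaussian density. For every fixed $\delta>0$, we give an algorithm whose rejection risk is at most $1+\delta$ times that of the best pair, plus $\epsilon$. Its running time is polynomial in $n$ and quasi-polynomial in $1/(\sigma\epsilon)$. The output is a single decision tree, which serves all rejection costs and, with the same relaxation of the budget, all rejection budgets. Without rejection, we obtain error $(1+\delta)\mathrm{OPT}+\epsilon$ for polynomial threshold functions. To our knowledge, the best guarantee previously available in such time was $O(\mathrm{OPT}^{1-a})+\epsilon$ for fixed $a>0$, even for Gaussian inputs. Our main tool is a regularity procedure with polynomial bounds, which partitions Gaussian space adaptively while preserving the Gaussian behavior of polynomials on almost every cell.

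**Keywords:** rejection, abstention, agnostic learning, polynomial kernels, polynomial threshold functions

## 1 Introduction

We consider binary classification in which the learner may decline to label a point, at a price. Chow [1970] found the optimal rule for a known distribution, and Bartlett and Wegkamp [2008] studied rules that reject when the score of a classifier is close to zero. Cortes, DeSalvo and Mohri [2024] observed that this can be too restrictive when the classifier comes from a limited family. They proposed to learn a classifier $h$ and a separate rejector $r$, and tested the idea with, among others, polynomial kernels of degree up to three.

The benchmark in their framework is the best pair in the two families. Their consistency results, however, concern either all measurable functions or distributions on which some pair has zero loss. This leaves open whether an efficient algorithm can come close to the best pair when rejection is actually needed. Exact minimization is already hard for linear pairs in the related deferral problem [Mozannar et al., 2023]. Cortes et al. [2024] also asked for algorithms that handle a constraint on the rejection rate.

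Much is known about such questions for linear hypotheses. Localization gives a constant-factor approximation for homogeneous halfspaces under isotropic log-concave inputs [Awasthi et al., 2017], and an approximation scheme on the sphere [Daniely, 2015]. Zheng [2026] and Diakonikolas et al. [2026b] treat affine halfspaces and functions of halfspaces under log-concave inputs. Closest to our guarantee, Diakonikolas et al. [2026a] use a partitioning method to obtain error $(1+\delta)\mathrm{OPT}+\epsilon$ for functions of a few halfspaces under Gaussian-smooth distributions. These concepts depend on a low-dimensional projection of the input. A quadratic classifier in general does not.

For polynomial threshold functions (PTFs) of fixed degree under the Gaussian, polynomial regression reaches $\mathrm{OPT}+\epsilon$ in time $n^{\mathrm{poly}(1/\epsilon)}$ [Kalai et al., 2008, Kane, 2011a, Pesenti et al., 2026]. In polynomial time, Diakonikolas et al. [2018] obtained a degree-dependent power of $\mathrm{OPT}$. Diakonikolas et al. [2024] improved this to $O(\mathrm{OPT}^{1-a})+\epsilon$ for any fixed $a>0$, by conditioning on the components of a polynomial decomposition. Diakonikolas et al. [2026c] use polynomial regularity to learn intersections of quadratic threshold functions. We know of no earlier constant-factor approximation in quasi-polynomial time, even for one quadratic.

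In this paper, we give a $(1+\delta)$-approximation for every rule built from a fixed number of PTFs of fixed degree, under every Gaussian-smooth input distribution. This covers polynomial classifier–rejector pairs, with a rejection cost or with a relaxed budget. The algorithm is improper, its dependence on the accuracy is quasi-polynomial, and its exponents are not explicit. The algorithm of Diakonikolas et al. [2024] is faster and also tolerates corrupted inputs.

The main difficulty is that conditioning on a polynomial can destroy the properties on which regression relies. Given $|x_1x_2|\le\rho$, for example, the magnitude of $x_1$ is spread over about $\log(1/\rho)$ scales. Like Diakonikolas et al. [2024], we therefore condition on better-behaved polynomials. We must do so polylogarithmically many times, and the known Gaussian regularity lemmas [Kane, 2011b, De and Servedio, 2014] do not give the bounds this requires. We borrow an idea from the algebraic work of Lampert and Ziegler [2024]: the regularity demanded in one degree should not depend on the number of polynomials of lower degree. We show that this weak regularity suffices on exponentially small cells (Theorem 3), and that it can be maintained at polynomial cost (Theorem 7).

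Section 2 defines the problem and states the main result. Section 3 analyzes conditioning on regular polynomials. Section 4 gives the refinement procedure, and Section 5 uses it to learn. One compactness argument is deferred to Appendix A.

## 2 Learning problem

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. Examples are drawn i.i.d. from a distribution $\mathcal D$ on $\mathbb R^n\times\{-1,+1\}$. We call $\mathcal D$ *$\sigma$-smooth* if $\mathbb P[x\in S]\le\gamma(S)/\sigma$ for every Borel set $S$. Nothing is assumed about the labels. Gaussian inputs have $\sigma=1$. Gaussian inputs conditioned on an unknown event of probability $\sigma$, such as rejection by an earlier system, are $\sigma$-smooth.

A *rule* $\phi$ maps inputs to $\{-1,+1,\mathtt r\}$, where $\mathtt r$ denotes rejection. Its error, rejection rate and risk at cost $c$ are
$$\mathrm{err}(\phi)=\mathbb P[\phi(x)=-y],\qquad \mathrm{rej}(\phi)=\mathbb P[\phi(x)=\mathtt r],\qquad R_c(\phi)=\mathrm{err}(\phi)+c\,\mathrm{rej}(\phi).$$
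Let $\mathcal F_{k,\ell}$ be the family of rules that are functions of $(\operatorname{sgn}p_1,\dots,\operatorname{sgn}p_k)$, where the $p_i$ are polynomials of degree at most $\ell$ and $\operatorname{sgn}0=+1$. A pair $(h,r)$ of such polynomials, which rejects if $r(x)\le0$ and predicts $\operatorname{sgn}h(x)$ otherwise, defines a rule in $\mathcal F_{2,\ell}$. No margin or norm bound is imposed.

### 2.1 Main result

We count real-arithmetic operations and allow singular value decompositions.

**Theorem 1** *Fix $k,\ell\ge1$ and $\delta\in(0,1]$. There are a constant $A$ and a randomized algorithm with the following property. Given $\sigma\in(0,1]$, $\epsilon\in(0,\frac12)$ and examples from a $\sigma$-smooth distribution, it uses at most*
$$n^A\exp\Big(\big(A+\log\tfrac1{\sigma\epsilon}\big)^A\Big)$$
*examples and operations. It returns a decision tree with polynomial queries, which computes a function $\hat\eta\colon\mathbb R^n\to[0,1]$. With probability at least $1-\epsilon$, the following hold for all $\phi\in\mathcal F_{k,\ell}$.*

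1. *For every $c\in[0,\frac12]$, the rule that rejects if $|\hat\eta-\frac12|\le\frac12-c$, and otherwise predicts $\operatorname{sgn}(\hat\eta-\frac12)$, has risk at most $(1+\delta)R_c(\phi)+\epsilon$.*
2. *If $\phi$ never rejects, then $\operatorname{sgn}(\hat\eta-\frac12)$ has error at most $(1+\delta)\,\mathrm{err}(\phi)+\epsilon$.*
3. *For every budget $b\in[0,1]$, a linear program over the leaves yields a randomized rule with rejection rate at most $(1+\delta)b+\epsilon$. Its error is at most $(1+\delta)\,\mathrm{err}(\phi)+\epsilon$ whenever $\mathrm{rej}(\phi)\le b$.*

Thus one confidence score competes with all polynomial pairs at all costs. This is a multiplicative form of omniprediction [Gopalan et al., 2022]. For statistical query algorithms, the exponent of $n$ must grow as $\delta\to0$, already for halfspaces [Diakonikolas et al., 2021].

### 2.2 Gaussian polynomials

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\gamma)$. Polynomials may take values in a Euclidean space, whose norm is $|\cdot|$. Let $H_j$ be the span of the Hermite polynomials of degree exactly $j$, and let $\Pi_j$ be the projection onto it. We call the elements of $H_j$ *homogeneous*. The letter $C$ denotes constants that do not depend on $n$, $\sigma$ or $\epsilon$.

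We use standard facts from Nourdin and Peccati [2012]. If $F$ has degree at most $d$ and $m\ge2$, then
$$\|F\|_{L^m(\gamma)}\le m^{d/2}\|F\|,\qquad\|\nabla F\|\le\sqrt d\,\|F\|.\tag{1}$$
In particular, $\|FG\|\le C\|F\|\|G\|$ for bounded degrees. For nonzero scalar $F$, Carbery and Wright [2001] give
$$\gamma\big(|F|\le\xi\|F\|\big)\le C\xi^{1/d}.\tag{2}$$

Each $v\in H_j$ is the multiple Wiener integral $I_j(V)$ of a symmetric tensor $V$, with $\|v\|^2=j!\,|V|^2$. Define
$$\partial_v=\sum V_{i_1\dots i_j}\,\partial_{i_1}\cdots\partial_{i_j}.$$
These operators commute with each other and with $\nabla$. The operator $\partial_v$ maps $H_i$ to $H_{i-j}$, and $\langle\partial_vF,g\rangle=\langle F,vg\rangle$ for $F\in H_i$ and $g\in H_{i-j}$. Hence $\|\partial_vF\|\le C\|v\|\|F\|$.

For $j\ge2$, let
$$\mathrm{reg}(v)=\max\{\langle v,fg\rangle:\ f\in H_i,\ g\in H_{j-i},\ 0<i<j,\ \|f\|=\|g\|=1\},$$
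and let $\mathrm{reg}(v)=0$ for $j=1$. A maximizing pair is a top singular pair of a map $f\mapsto\partial_fv$. Up to constants, $\mathrm{reg}(v)$ is the largest operator norm of a flattening of $V$ into an $n^i\times n^{j-i}$ matrix.

Writing $\tilde\otimes_s$ for the symmetrized contraction of $s$ indices, the product formula gives
$$\nabla I_j(V)\cdot\nabla I_i(W)=\sum_{s=1}^{\min(i,j)}s\cdot s!\binom js\binom is\,I_{i+j-2s}(V\tilde\otimes_sW).$$
The term $s=j$ equals $j\,\partial_vI_i(W)$. For $s<j$, we have $|V\tilde\otimes_sW|\le C\,\mathrm{reg}(v)|W|$. Therefore, for $F$ of bounded degree,
$$\|\nabla v\cdot\nabla F-j\,\partial_vF\|\le C\,\mathrm{reg}(v)\|F\|.\tag{3}$$

## 3 Theoretical analysis

We first define the families of polynomials on which we condition. We then show that a polynomial nearly unrelated to such a family keeps its Gaussian mean and tails after conditioning, and that every polynomial can be replaced by one of this kind.

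Fix a degree $J$ and an integer $\Lambda$, sufficiently large in terms of all fixed parameters. Set
$$\beta=100J^2,\qquad N_J=\Lambda^{J+3},\qquad N_{j-1}=N_j^{10\beta},\qquad\tau_j=N_j^{-\beta},\qquad Z=N_0.$$
All these quantities are fixed powers of $\Lambda$. The exponent in an expression $\mathrm{poly}(\Lambda)$ depends only on $J$.

### 3.1 Frames

A *frame of height $j\le J$* has, for each *level* $i\in\{1,\dots,j\}$, at most $N_i$ polynomials $q_a=v_a+w_a$, with $v_a\in H_i$ and $\deg w_a<i$. For $a$ of level $i$, let $\omega_a=1/(N_i\tau_i^2)$. Define the norms
$$[F]_i^2=\|F\|^2+\sum_{a\text{ of level at most }i}\omega_a\|\partial_{v_a}F\|^2.$$
We require, for all $a,b$ of level $i$,
$$\mathrm{reg}(v_a)\le\tau_i,\qquad\|w_a\|\le2\tau_i,\qquad|\langle v_a,v_b\rangle-1_{a=b}|\le\tau_i,\qquad[q_a]_{i-1}\le2.\tag{4}$$
A bound on $[F]_i$ says that $F$ is nearly unrelated to the first $i$ levels. Note that $1/\tau_i$ may be far smaller than the number of polynomials below level $i$.

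Let $D_aF=\nabla q_a\cdot\nabla F$. By (1), (3) and (4), for $a$ of level $i$,
$$\|D_aF-i\,\partial_{v_a}F\|\le C\tau_i\|F\|.\tag{5}$$

**Lemma 2** *Let $F,G$ have bounded degree, and let $g$ be homogeneous of unit norm. Then $[\Pi_dF]_i$, $[\nabla F]_i$ and $[\partial_gF]_i$ are at most $C[F]_i$. For any bilinear product satisfying $|F*G|\le|F||G|$, we have $[F*G]_i\le C[F]_i[G]_i$.*

*Proof* The operator $\partial_{v_a}$ maps distinct spaces $H_d$ to orthogonal spaces, and commutes with $\nabla$ and $\partial_g$. This gives the first claim. Since $D_a$ obeys the Leibniz rule, (5) gives, for $a$ of level $i'$,
$$\|\partial_{v_a}(F*G)\|\le C\big(\|\partial_{v_a}F\|\|G\|+\|F\|\|\partial_{v_a}G\|+\tau_{i'}\|F\|\|G\|\big).$$
Square, multiply by $\omega_a$ and sum. The sum of $\omega_a\tau_{i'}^2$ over level $i'$ is at most one. □

### 3.2 Conditioning on a frame

Given an interval for each $a$, let $K_i$ be the set on which every $q_a$ of level at most $i$ lies in its interval. Let $\mu_i=\gamma(\cdot\mid K_i)$, with $K_0=\mathbb R^n$.

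**Theorem 3** *Consider a frame of height $j$ with $\gamma(K_i)\ge e^{-2N_i^5}\gamma(K_{i-1})$ for $1\le i\le j$. Let $F$ have degree at most $d\le J(J+2-j)$, and let $2\le m\le N_j$. Then*
$$|\mathbb E_{\mu_j}F-\mathbb E_\gamma F|\le\tau_j^{1/2}[F]_j,\tag{6}$$
$$\|F\|_{L^m(\mu_j)}\le Cm^{d/2}\big(\|F\|+\tau_j^{1/2}[F]_j\big).\tag{7}$$

*Proof* We use induction on $j$. The case $j=0$ is (1). Let $j\ge1$. We integrate by parts along the level sets of the frame, in the manner of Malliavin calculus.

*A preliminary bound.* For $1\le i\le j$, the hypothesis gives $\mu_j\le e^{4N_i^5}\mu_{i-1}$. Apply (7) at height $i-1$ with moment order $N_i^5$, which lies between $8m$ and $N_{i-1}$. All degrees involved are at most $3J^2$, and $\tau_{i-1}^{1/2}\le\tau_i$. Thus every $Q$ of degree at most $J(J+3-j)$ satisfies
$$\|Q\|_{L^{8m}(\mu_j)}\le CN_i^{8J^2}\big(\|Q\|+\tau_i[Q]_{i-1}\big).\tag{8}$$
This bound does not depend on the size of the levels below $i$.

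By Lemma 2, we may assume that $F$ is homogeneous of degree $d\ge1$ and that $[F]_j=1$, provided we prove (6) with a spare factor $o(1)$ as $\Lambda\to\infty$. Let $e_a=D_aF$ and $G_{ab}=\nabla q_a\cdot\nabla q_b$. Let $G^0$ be the diagonal matrix whose entry $a$ is the level of $a$.

Let $a$ have level $i$, and let $b$ have level at least $i$. By (4) and (5), the polynomials $e_a$ and $(G-G^0)_{ab}$, and their gradients, have norm at most $C\tau_i\sqrt{N_i}$. By Lemma 2, their $[\cdot]_{i-1}$ norms are at most $C$. Let $\Gamma_i(x)$ be the Euclidean norm of the list of all these quantities for levels $1,\dots,i$. Applying (8) at each level gives
$$\|\Gamma_i\|_{L^{8m}(\mu_j)}\le C\sum_{i'\le i}N_{i'}^{8J^2+2-\beta}\le CN_i^{8J^2+2-\beta}.\tag{9}$$

*A tangential vector field.* Let $\chi\in[0,1]$ be a fixed smooth function of $|G-G^0|^2$, equal to one below $1/8$ and to zero above $1/4$. Then $1-\chi$ and $|\nabla\chi|$ are at most $C\Gamma_j^2$. On the support of $\chi$ we have $G\succeq\frac12I$, and we define
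$$\lambda=G^{-1}e,\qquad V=\nabla F-\sum_a\lambda_a\nabla q_a.$$
For each coordinate of $F$, the field $V$ is the projection of the gradient orthogonally to all $\nabla q_a$. In particular, $|V|\le|\nabla F|$.

On the same set, $|\lambda|\le C\Gamma_j$ and $|\nabla\lambda|\le C\Gamma_j(1+\Gamma_j)$. If $a$ has level $i$, then
$$i\lambda_a=e_a-\sum_b(G-G^0)_{ab}\lambda_b.$$
Since $G$ is symmetric, the whole row $a$ of $G-G^0$ and its gradient are bounded by $\Gamma_i$. Hence
$$|\lambda_a|+|\nabla\lambda_a|\le C\,\Gamma_i(1+\Gamma_j)^2.\tag{10}$$

Let $U=\chi V$, extended by zero, and write $\operatorname{Div}U=x\cdot U-\operatorname{div}U$. The field $U$ annihilates every smooth function of the $q_a$. Integrate by parts under $\gamma$ against such functions, and let them converge boundedly to $1_{K_j}$. For every $C^1$ function $\varphi$ such that $\varphi$ and $\nabla\varphi$ have polynomial growth, we obtain
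$$\mathbb E_{\mu_j}[\varphi\operatorname{Div}U]=\mathbb E_{\mu_j}[U\cdot\nabla\varphi].\tag{11}$$

*The error term.* Since $\operatorname{Div}\nabla F=d\cdot F$, we have $d\cdot F=\operatorname{Div}U+\Delta$, where
$$\Delta=(1-\chi)\,d\cdot F+\nabla\chi\cdot V+\chi\sum_a\big(\lambda_a\operatorname{Div}\nabla q_a-\nabla\lambda_a\cdot\nabla q_a\big).$$
By (8), the $L^{8m}(\mu_j)$ norms of $F$ and $\nabla F$ are at most $CN_j^{8J^2}$. For $a$ of level $i$, those of $\nabla q_a$ and $\operatorname{Div}\nabla q_a=\sum_ss\,\Pi_sq_a$ are at most $CN_i^{8J^2}$. Hölder's inequality, (9) and (10) now give
$$\|\Delta\|_{L^m(\mu_j)}\le C\sum_{i\le j}N_i^{16J^2+3-\beta}=o(\tau_j^{1/2}).$$

Taking $\varphi=1$ in (11) proves (6). Taking the coordinates of $|F|^{m-2}F$ as test functions and summing gives
$$\mathbb E_{\mu_j}|F|^m\le m\,\mathbb E_{\mu_j}\big[|F|^{m-2}|\nabla F|^2\big]+\mathbb E_{\mu_j}\big[|F|^{m-1}|\Delta|\big].$$
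By Hölder's inequality,
$$\|F\|_{L^m(\mu_j)}\le\sqrt m\,\|\nabla F\|_{L^m(\mu_j)}+\tau_j^{1/2}[F]_j.$$
Apply this in turn to $F,\nabla F,\dots,\nabla^{d-1}F$. Since $\nabla^dF$ is a constant of norm at most $C\|F\|$, we obtain (7). □

### 3.3 Reduction

For a frame of height $j$, consider the operator $\mathcal N=\sum_a\omega_a\partial_{v_a}^*\partial_{v_a}$ on each $H_d$, $d\le J$. A polynomial is *reduced* if it lies in the span of the eigenvectors with eigenvalue at most one. A reduced polynomial satisfies $[F]_j\le\sqrt2\,\|F\|$.

**Lemma 4** *Let $|z_a|\le\mathrm{poly}(\Lambda)$ for all $a$. For every $p$ of degree at most $d\le J$, one can compute a decomposition*
$$p=\tilde p+\sum_a(q_a-z_a)g_a$$
*whose terms have degree at most $d$, with $\tilde p$ reduced and $\|\tilde p\|,\|g_a\|\le\mathrm{poly}(\Lambda)\|p\|$. Moreover, $\Pi_d\tilde p$ is the orthogonal projection of $\Pi_dp$ onto the reduced polynomials.*

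*Proof* Constants are reduced. For $d\ge1$, write $\Pi_dp=p'+p''$, where $p'$ is the stated projection. The eigenvalues of $\mathcal N$ that occur in $p''$ exceed one, so $g_a=\omega_a\partial_{v_a}\mathcal N^{-1}p''$ has norm at most $\mathrm{poly}(\Lambda)\|p\|$. Also,
$$p''=\sum_a\partial_{v_a}^*g_a=\sum_a\Pi_d(v_ag_a).$$
Hence $p-p'-\sum_a(q_a-z_a)g_a$ has degree less than $d$ and norm at most $\mathrm{poly}(\Lambda)\|p\|$. Continue by induction on $d$. □

We call $\tilde p$ the *reduction* of $p$. It nearly equals $p$ wherever all $q_a$ are very close to $z_a$.

### 3.4 Moments and sign patterns

Given $p=(p_1,\dots,p_k)$, let $\mathcal T_0(p)=\{1,p_1,\dots,p_k\}$. Let $\mathcal T_{t+1}(p)$ consist of all polynomials
$$F+G,\qquad FG,\qquad\theta F,\qquad\Pi_dF,\qquad\partial_gF,$$
where $F,G\in\mathcal T_t(p)$, $|\theta|\le1$, and $g$ is any homogeneous polynomial of unit norm.

**Lemma 5** *For all $k,\ell\ge1$ and $\alpha>0$, there is an integer $T$, independent of $n$, with the following property. Let $p_1,\dots,p_k$ have unit norm and degree at most $\ell$. Let $P$ be a probability measure with finite moments such that $|\mathbb E_PF-\mathbb E_\gamma F|\le1/T$ for all $F\in\mathcal T_T(p)$. Then the laws of $(\operatorname{sgn}p_1,\dots,\operatorname{sgn}p_k)$ under $P$ and $\gamma$ are within total variation distance $\alpha$.*

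The proof is in Appendix A. Matching all low-degree Gaussian moments is known to fool PTFs [Kane, 2011b, Slot et al., 2024]. Our measures live on tiny cells and cannot match all such moments. Lemma 5 uses only operations that Lemma 2 controls.

## 4 Refinement algorithm

In this section, we describe a procedure that makes requested polynomials nearly constant while maintaining a frame. It builds a decision tree. A *query of level $j$* asks which box of a grid contains the vector of level-$j$ polynomials. The procedure continues separately for each answer.

### 4.1 Procedure

The procedure $\mathrm{Fix}_j$ takes a list of polynomials of degree at most $j$. The procedure $\mathrm{Fix}_0$ does nothing. For $j\ge1$, consider the $t$-th call of $\mathrm{Fix}_j$ on the current path, and write $N=N_j$, $\tau=\tau_j$ and $\rho=e^{-3tN}$.

1. Scale the nonzero requested polynomials to unit norm. Append the polynomials at level $j$ of the frame, and empty that level. Call the resulting vector $p=(p_1,\dots,p_M)$. Set $u=\Pi_jp$ and call $\mathrm{Fix}_{j-1}$ on the entries of $p-u$.

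2. Repeat the following *round*. Abort the branch after $N^{13}\tau^{-4}$ rounds.
   - (a) View $u$ as a matrix with $M$ rows, in an orthonormal basis of $H_j$. Set its singular values below $\rho$ to zero. Write $u=Wv$, where $v_1,\dots,v_\kappa$ is an orthonormal basis of the row space.
   - (b) Reduce each $v_a$ with respect to the current frame of height $j-1$, with $z$ the center of its boxes. Write $\tilde v_a=v_a'+w_a+\text{constant}$, where $v_a'\in H_j$ and $w_a$ has mean zero and degree less than $j$.
   - (c) If $\sum_a\|v_a'\|^2\ge\kappa-\tau^2$, every $\mathrm{reg}(v_a')\le\tau$, and $\sum_a\|w_a\|^2\le2\tau^2$, go to step 3.
   - (d) Set $u=Wv'$. If some $\mathrm{reg}(v_a')>\tau$, take a pair $f,g$ attaining it and project all entries of $u$ orthogonally to $\Pi_j(fg)$. Call $\mathrm{Fix}_{j-1}$ on the $w_a$, together with $f$, $g$ and $fg-\Pi_j(fg)$ if these were chosen.

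3. Put the polynomials $q_a=v_a'+w_a$ at level $j$. Query them on a grid of width $\rho$ with a fresh uniformly random shift, and return. The answers are the boxes that meet $[-2Z^J,2Z^J]^\kappa$, and one overflow answer, which aborts the branch.

The root has the empty frame. A *checkpoint* is the root or a node at which $\mathrm{Fix}_J$ has just returned. At each checkpoint, the user either stops or calls $\mathrm{Fix}_J$ on one polynomial, at most $N_J$ times per path. The choice may depend on anything except future shifts.

### 4.2 Guarantees

For a node $\nu$, let $S_j=S_j(\nu)$ be the set of inputs consistent with all answers of level at most $j$ on the path to $\nu$. The cell of $\nu$ is $S_J$. Let $B_j$ be the set of inputs consistent with the latest answer of level $j$. When $\mathrm{Fix}_j$ returns, the set $K_j$ of Section 3.2 is $B_1\cap\dots\cap B_j$.

Let $\Omega=\Omega(\nu)$ be the union of the sets $\{|F|>Z^J\|F\|\}$ over all polynomials $F$ formed on the path. These include the parts discarded in step 2(a) and the coefficients from Lemma 4. There are $\mathrm{poly}(\Lambda)$ of them, so (1) with $m=Z^2/4$ gives $\gamma(\Omega)\le e^{-Z}$.

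All grids of level at most $j$ have width at most $e^{-3N_j}$. Thus the reduction of any $p$ at height $j$ satisfies
$$|p-\tilde p|\le e^{-2N_j}\|p\|\quad\text{on }S_j,\text{ outside a set of Gaussian measure at most }e^{-Z}.\tag{12}$$
For reductions made by the procedure, the exceptional set lies in $\Omega$.

**Lemma 6** *The following hold.*

1. *On each path, $\mathrm{Fix}_j$ is called at most $N_j$ times and receives at most $N_j$ polynomials in total. There are at most $e^{5N_j^4}$ possible records of the answers of level at least $j$. In particular, the tree has at most $e^{5N_1^4}$ nodes.*
2. *When $\mathrm{Fix}_j$ returns, levels $1,\dots,j$ form a frame.*
3. *At that time, each entry of $p$ has oscillation at most $e^{N_j}\rho\le e^{-2N_j}$ on $(S_{j-1}\cap B_j)\setminus\Omega$.*

*Proof* (1) Use downward induction on $j$. Since $\kappa\le M$, level $j$ never holds more polynomials than have been requested, so $M\le N$. The number of calls and requests passed to level $j-1$ is at most $2N^{15}\tau^{-4}\le N_{j-1}$. A query of level $i$ has fewer than $e^{4N_i^3}$ answers, and there are at most $N_i$ such queries per path. This bounds the number of records.

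(2) The $v_a'$ are orthogonal projections of orthonormal vectors, so their Gram matrix is at most $I$. At exit its trace is at least $\kappa-\tau^2$, so it is within $\tau^2$ of $I$. Each $q_a$ is reduced and has squared norm at most $1+2\tau^2$. Together with the exit test, this gives (4).

(3) Use upward induction on $j$, and track the oscillation of $p-u$ on $S_{j-1}\setminus\Omega$. This set only shrinks along a path. The norm of $u$ never increases, so the entries of $W$ are at most $2\sqrt M$.

After step 1, the oscillation is at most $2e^{-2N_{j-1}}$. A truncation in step 2(a) adds at most $2Z^J\rho$. Replacing $Wv$ by $Wv'$ adds at most $\mathrm{poly}(\Lambda)e^{-2N_{j-1}}$, by (12) and the request for the $w_a$. The projection in step 2(d) subtracts multiples of
$$\Pi_j(fg)=fg-\big(fg-\Pi_j(fg)\big),$$
whose norm exceeds $\tau$. The three associated requests, with $|f|,|g|\le Z^J$, bound this contribution in the same way.

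At exit, (12) shows that $u=Wv$ has oscillation at most $\mathrm{poly}(\Lambda)\rho$ on $(S_{j-1}\cap B_j)\setminus\Omega$. There are $\mathrm{poly}(\Lambda)$ rounds and $e^{-2N_{j-1}}\le\rho$. The total is therefore at most $\mathrm{poly}(\Lambda)\rho\le e^N\rho$. □

Call a node *sound* if its branch has not aborted and, at every return of any $\mathrm{Fix}_j$ up to that node,
$$\text{(a)}\ \ \gamma(S_{j-1}\cap B_j)\ge e^{-N_j^5}\gamma(S_{j-1}),\qquad\text{(b)}\ \ (S_{j-1}\cap B_j)\setminus\Omega\subseteq S_j.$$
Condition (b) says that the newest box makes the older boxes of its level redundant.

**Theorem 7** *For every strategy of the user, the following hold.*

1. *At a sound node where $\mathrm{Fix}_j$ has just returned, $\gamma(S_j)\ge e^{-5N_1^5}$. The measure $\mu=\gamma(\cdot\mid S_j)$ satisfies (6) and (7) with their right-hand sides doubled. Moreover, $\|p-\tilde p\|_{L^2(\mu)}\le e^{-N_j}\|p\|$ for all $p$ of degree at most $J$.*
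2. *The union of the cells of unsound nodes has expected Gaussian measure at most $e^{-N_J}$.*

*Proof* (1) Induction on $i\le j$, using (a) and (b), gives
$$K_i\setminus\Omega\subseteq S_i\subseteq K_i,\qquad\gamma(K_i)\ge e^{-2N_i^5}\gamma(K_{i-1}),\qquad\gamma(S_i)\ge(1-e^{-Z/2})\gamma(K_i).$$
Here we use $\gamma(K_i)\ge e^{-4N_1^5}$ and $Z=N_1^{10\beta}$. So Theorem 3 applies. Passing from $K_j$ to $S_j$ at most doubles the moments. By (7) with $m=2$, it changes the mean by at most $Ce^{-Z/4}[F]_j$. The last claim follows from (12), because (1) and the Cauchy–Schwarz inequality bound the contribution of the exceptional set to $\mathbb E_\mu(p-\tilde p)^2$ by $e^{-Z/3}\|p\|^2$.

(2) We bound each way in which a path can first become unsound. We will use the following observation. Fix a record of the answers of level at least $j$, and follow it at those queries. What remains is a decision tree with queries of level less than $j$, and its cells are the sets $S_{j-1}(\nu)$.

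*Overflow.* An overflow cell lies in its set $\Omega$. The sets $\Omega$ of all nodes have total measure at most $e^{5N_1^4-Z}$.

*Failure of (a).* For a fixed record ending with the answer in question, the corresponding sets $S_{j-1}$ are disjoint. The failing cells thus have total measure at most $e^{-N_j^5}$. Summing over records gives $e^{5N_j^4-N_j^5}$.

*Failure of (b).* This cannot occur at the first call. Suppose that it occurs at a later call, and let $\rho'=e^{3N_j}\rho$ be the width of the previous grid. Since (b) held at the previous call, some point of $(S_{j-1}\cap B_j)\setminus\Omega$ lies outside the previous box.

The previous polynomials are entries of $p$. By Lemma 6, at every point of the cell outside $\Omega$, one of them is within $e^{-2N_j}\rho'$ of its grid. For a fixed input and a queried polynomial, this event has probability at most $2e^{-2N_j}$ over the shift. A path queries at most $N_j^2$ polynomials of level $j$. Apart from the sets $\Omega$, the expected measure is thus at most $2N_j^2e^{-2N_j}$.

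*Too many rounds.* Call a round *productive* if one of the first two tests in step 2(c) fails, and *idle* if only the third fails.

Step 2(d) replaces $u=Wv$ by $Wv''$, where the Gram matrix of $v''$ is at most $I$. In a productive round, its trace is at most $\kappa-\tau^2/C$. Hence the product of the $\kappa$ singular values of $u$ never increases, and a productive round multiplies it by at most $e^{-\tau^2/(2C)}$. While the rank stays equal to $\kappa$, this product lies between $\rho^\kappa$ and $(2\sqrt M)^\kappa$. The rank drops at most $M\le N$ times, and $\log(1/\rho)\le3N^2$. So a call has at most $N^5\tau^{-2}$ productive rounds. This is a matrix form of the critical-index argument of Servedio [2007].

It remains to rule out long runs of idle rounds. There are none for $j=1$. For $j\ge2$, fix a record of the answers of level at least $j$. Consider an idle round at a sound node, and let $S=S_{j-1}$ before its call to $\mathrm{Fix}_{j-1}$. The basis $v$ of the next round is already determined, and it is reduced for the present frame. Part 1, applied to $v_a^2$, gives
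$$\sum_a\operatorname{Var}_\gamma(v_a\mid S)\le\kappa\big(1+C\tau_{j-1}^{1/2}\big)\le\kappa+\tau^2/4.$$

Suppose that the call returns at a sound node with set $S'=S_{j-1}$, and that the next round is idle too. In that round, $\sum_a\|v_a'+w_a\|^2>\kappa+\tau^2$. Apply part 1 to the reduced polynomials $v_a'+w_a$, to their squares, and to the differences $v_a-\tilde v_a$. This gives
$$\sum_a\operatorname{Var}_\gamma(v_a\mid S')\ge\kappa+\tau^2/2.$$
The sets $S'$ are disjoint subsets of $S$. By the law of total variance, their total conditional measure is at most
$$\frac{\kappa+\tau^2/4}{\kappa+\tau^2/2}\le1-\frac{\tau^2}{8N}.$$

Thus, from a given starting round, the inputs that meet more than $N^7\tau^{-2}$ consecutive idle rounds at sound nodes have measure at most $e^{-N^6/8}$. A sound branch that reaches the limit on rounds contains such a run. Summing over starting rounds and records gives at most $N^{14}\tau^{-4}e^{5N^4-N^6/8}$.

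The sum of all these bounds over $j$ is at most $e^{-N_J}$. □

The theorem lets us split along arbitrary polynomials of degree $J$, adaptively, and still use Gaussian estimates on all cells outside an exponentially small set.

## 5 Algorithm for polynomial hypotheses

We now define the learner. Let $T$ be given by Lemma 5 for $\alpha=\delta/4$, and set $J=2^T\ell$. By Lemma 2, there is a constant $C_0$ such that $[F]_J\le C_0$ whenever $F\in\mathcal T_T(p)$ and the $p_i$ are reduced, of unit norm and of degree at most $\ell$. Every such $F$ has degree at most $J$. Set
$$\zeta=\frac1{TC_0},\qquad\epsilon'=\frac\epsilon{10},\qquad\Lambda=\Big\lceil\Lambda_0+\log\frac2{\sigma\epsilon'}\Big\rceil,$$
where $\Lambda_0$ is a large constant. Write $\mathcal D_y(S)=\mathcal D(S\times\{y\})$.

### 5.1 Growing the tree

At a checkpoint with cell $S$, the learner stops if $\mathrm{Fix}_J$ has already been called $N_J$ times on the path. Otherwise, it proceeds as follows.

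1. Estimate $\gamma(S)$ and both $\mathcal D_y(S)$. Call $y$ *active* if the estimated ratio $\mathcal D_y(S)/\gamma(S)$ is at least $\epsilon'$.
2. For each active $y$, let $P_y$ be the law of $x$ given $x\in S$ and label $y$. Estimate the functional $F\mapsto\mathbb E_{P_y}F-\mathbb E_\gamma F$ on polynomials of degree at most $J$. Maximize the estimate over the ellipsoid $[F]_J\le1$.
3. If a maximum is at least $3\zeta/4$, choose such a label $y$ and call $\mathrm{Fix}_J$ on the maximizer. We call this a *split for $y$*. Otherwise stop, and call the leaf *settled*.

Finally, the learner estimates all $\mathcal D_y(S)$ over the leaves, with total absolute error at most $\epsilon'$. It sets $\hat\eta$ on each leaf to the estimated fraction of positive labels, or to $\frac12$ if the leaf is empty.

We require accuracy $\epsilon'e^{-5N_1^5}/10$ in step 1 and $\frac\zeta4\|F\|$ in step 2, at sound checkpoints only. There, Theorem 7 shows that an active label has $\mathcal D_y(S)\ge\epsilon'\gamma(S)/2$ and an inactive label has $\mathcal D_y(S)\le2\epsilon'\gamma(S)$.

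The vector of orthonormal Hermite polynomials of degree at most $J$ has expected squared norm at most $(n+1)^J/\sigma$ under $\mathcal D$. By Chebyshev's inequality, $(n+1)^Je^{\mathrm{poly}(\Lambda)}$ fresh examples and Gaussian samples per node make all required estimates accurate with probability at least $1-\epsilon/2$. We assume this event from now on. The remaining work at a node is linear algebra in dimension at most $(n+1)^J\,\mathrm{poly}(\Lambda)$. With Lemma 6, this gives the resource bound in Theorem 1.

### 5.2 Learning guarantee

The next lemma uses a square-root potential, as in the analysis of decision trees by Kearns and Mansour [1999].

**Lemma 8** *The sound leaves that are not settled have total Gaussian measure at most $e^{-\Lambda^2/4}$.*

*Proof* Let $\Phi_y(S)=\sqrt{\mathcal D_y(S)\gamma(S)}$. By the Cauchy–Schwarz inequality, the sum of $\Phi_y$ over disjoint subsets of $S$ is at most $\Phi_y(S)$. We show that a split for $y$ gives a definite decrease.

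Consider such a split at a sound checkpoint, with polynomial $F$. Let $\mu=\gamma(\cdot\mid S)$ and $P=P_y$. Smoothness and activity give $P\le e^\Lambda\mu$. By Theorem 7, with $m=\Lambda$ in (7),
$$\mathbb E_PF-\mathbb E_\mu F\ge\zeta/3,\qquad\mathbb E_PF^2+\mathbb E_\mu F^2\le C\Lambda^J.$$

Let $S'$ range over the cells of the sound checkpoints at which this call returns. On each $S'$, replace $F$ by its value at a point of $S'\setminus\Omega$. Leave $F$ unchanged elsewhere, and call the result $\bar F$. Lemma 6 gives $\|F-\bar F\|_{L^2(\mu)}\le e^{-N_J}$, where the sets $\Omega$ are handled as in Theorem 7. Since $P\le e^\Lambda\mu$, the two displayed bounds hold for $\bar F$, with $\zeta/4$ in place of $\zeta/3$.

Restrict $P$ and $\mu$ to the $\sigma$-field generated by the cells $S'$ and the Borel subsets of the rest of $S$. Let $\Theta=\int\sqrt{dP\,d\mu}$ be the affinity of these restrictions. The function $\bar F$ is measurable for this $\sigma$-field, so
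$$\frac{\zeta^2}{16}\le\int\big(\sqrt{dP}-\sqrt{d\mu}\big)^2\int\bar F^2\big(\sqrt{dP}+\sqrt{d\mu}\big)^2\le C\Lambda^J(1-\Theta).$$
It follows that
$$\sum_{S'}\Phi_y(S')\le\Theta\,\Phi_y(S)\le(1-\Lambda^{-J-1})\,\Phi_y(S).$$

A sound unsettled leaf has an ancestor at which some label $y$ is split for the $\lceil N_J/2\rceil$-th time. For fixed $y$, these ancestors have disjoint cells. Since $\Phi_y\le1$ at the root, their potentials sum to at most $(1-\Lambda^{-J-1})^{N_J/2-1}\le e^{-\Lambda^2/3}$. At each of them $y$ is active, so $\gamma(S)\le e^\Lambda\Phi_y(S)$. Summing over both labels proves the lemma. □

*Proof of Theorem 1* By Theorem 7 and Markov's inequality, with probability at least $1-\epsilon/2$ the unsound leaves have Gaussian measure at most $e^{\Lambda-N_J}$. By Lemma 8 and smoothness, the leaves that are not both sound and settled then have probability at most $\epsilon'$ under $\mathcal D$. These events do not involve the comparator.

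Let $\phi\in\mathcal F_{k,\ell}$ be defined by $p_1,\dots,p_k$, which we may take to have unit norm. On each sound settled leaf, replace each $p_i$ by its reduction $\tilde p_i$, and call the resulting rule $\tilde\phi$. By (12), a sign changes only if $|p_i|\le e^{-2N_J}$ or the input is exceptional. By (2),
$$\mathbb P[\tilde\phi\ne\phi]\le\frac k\sigma\Big(Ce^{-2N_J/\ell}+e^{5N_1^4-Z}\Big)\le\epsilon'.$$

Fix a sound settled leaf $S$. Scale the $\tilde p_i$ to unit norm, replacing a zero polynomial by $1$. This does not change their signs. For each active $y$ and each $F\in\mathcal T_T(\tilde p)$, the stopping rule gives
$$|\mathbb E_{P_y}F-\mathbb E_\gamma F|\le\zeta[F]_J\le1/T.$$
By Lemma 5, the law of the signs of the $\tilde p_i$ under $P_y$ is within $\delta/4$ of their law under $\gamma$. The latter does not depend on $y$.

If some label is active, define for each action $o\in\{-1,+1,\mathtt r\}$
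$$\pi(o)=\min_{y\text{ active}}P_y(\tilde\phi=o).$$
Then $\sum_o\pi(o)\ge1-\delta/2\ge1/(1+\delta)$. Let $\psi$ be the randomized rule that, on $S$, takes action $o$ with probability proportional to $\pi(o)$. For each active $y$,
$$\mathbb P[x\in S,\ \text{label }y,\ \psi=o]\le(1+\delta)\,\mathbb P[x\in S,\ \text{label }y,\ \tilde\phi=o].$$
On all other leaves, let $\psi$ take any fixed action. Inactive labels on sound settled leaves have total probability at most $4\epsilon'$. Therefore, for every loss $L$ with values in $[0,1]$,
$$\mathbb E\,L(\psi(x),y)\le(1+\delta)\,\mathbb E\,L(\phi(x),y)+7\epsilon'.\tag{13}$$

The rule $\psi$ depends on $x$ only through its leaf. For all such rules, the estimated and true losses differ by at most $\epsilon'$.

The rule in claim 1 minimizes the estimated risk among them, so (13) proves claim 1. At $c=\frac12$, the classifier $\operatorname{sgn}(\hat\eta-\frac12)$ is also a minimizer, which proves claim 2. For claim 3, minimize the estimated error subject to an estimated rejection rate of at most $(1+\delta)b+8\epsilon'$. If $\mathrm{rej}(\phi)\le b$, then (13) for the rejection indicator shows that $\psi$ is feasible. Applying (13) to the error indicator completes the proof. □

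## 6 Conclusion

We showed that, under Gaussian-smooth inputs and arbitrary labels, the best classifier–rejector pair of fixed degree can be matched within any fixed factor above one, up to an additive $\epsilon$. The running time is polynomial in the dimension and quasi-polynomial in $1/(\sigma\epsilon)$, and one tree handles all costs and relaxed budgets. It remains open whether the dependence on $1/\epsilon$ can be made polynomial, and whether the same guarantee can be reached by a pair of polynomials of the original degree. A quantitative version of Lemma 5 would make all our exponents explicit.

## Appendix A Moments and sign patterns

We prove Lemma 5 by expressing polynomials, in the limit, as functions of jointly Gaussian variables. Decompositions of this kind appear in Kane [2011b], De and Servedio [2014] and Herry et al. [2023]. Here we must check that the operations defining $\mathcal T_t$ suffice.

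We use the following consequence of the theorems of Nualart and Peccati [2005] and Peccati and Tudor [2005]. Consider a sequence of vectors of fixed length, whose entries are homogeneous polynomials of fixed positive degrees. If the covariances converge and $\mathrm{reg}$ tends to zero for every entry, then the vectors converge in law to a Gaussian vector.

*Proof of Lemma 5* Suppose that every $T$ has a counterexample $(p^{(T)},P^{(T)})$. All limits in $T$ are taken along a fixed free ultrafilter.

Let $\mathcal A$ be the set of sequences $F=(F_T)$ such that $F_T\in\mathcal T_t(p^{(T)})$ for some $t$ independent of $T$. Each such sequence has bounded degree and norm. The set $\mathcal A$ is an algebra. It is closed under multiplication by bounded scalar sequences, under $\Pi_d$, and under termwise application of operators $\partial_g$ with $\|g\|=1$.

For $F\in\mathcal A$, the expectations of $F_T$ under $\gamma$ and $P^{(T)}$ have the same finite limit. Hence each finite tuple from $\mathcal A$ has a limit law under each of the two sequences of measures. Kolmogorov's theorem gives processes $(X_F)_{F\in\mathcal A}$ and $(Y_F)_{F\in\mathcal A}$ with these laws, for $\gamma$ and $P^{(T)}$ respectively. Both respect sums and products almost surely. By uniform integrability, they have the same mixed moments.

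Let $\mathcal H_j$ be the $L^2$ closure of the set of $X_F$ with $F$ homogeneous of degree $j$. By (1), an $L^2$-Cauchy sequence of these variables is Cauchy in every $L^m$. So is the corresponding sequence of $Y_F$, since even moments agree. Thus each element of $\mathcal H_j$ has a *partner* in the second probability space, and finite families have the same mixed moments as their partners.

Let $\mathcal I_j\subseteq\mathcal H_j$ be the closed span of the variables $X_{\Pi_j(fg)}$, where $f,g\in\mathcal A$ are homogeneous of positive degrees summing to $j$. Let $\mathcal W_j$ be its orthogonal complement in $\mathcal H_j$. We claim that, for $F\in\mathcal A$ homogeneous of degree $j\ge1$,
$$\lim\mathrm{reg}(F_T)\le C\operatorname{dist}(X_F,\mathcal W_j).\tag{A1}$$
Suppose that the left side is positive. A maximizing pair $f_T,g_T$ is a singular pair, so
$$\partial_{f_T}F_T=\mathrm{reg}(F_T)\,g_T,\qquad\partial_{g_T}F_T=\mathrm{reg}(F_T)\,f_T.$$
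On a set in the ultrafilter, the two degrees are constant and $\mathrm{reg}(F_T)$ is bounded away from zero. Setting the other terms to zero, we obtain $f,g\in\mathcal A$. The left side of (A1) then equals $\mathbb E[X_FX_{\Pi_j(fg)}]$. Since $X_{\Pi_j(fg)}$ has norm at most $C$ and is orthogonal to $\mathcal W_j$, this proves (A1).

By (A1) and a diagonal choice, any finite family from $\bigcup_{j\ge1}\mathcal W_j$ is a limit, in law and in covariance, of homogeneous polynomials with $\mathrm{reg}$ tending to zero. It is therefore jointly Gaussian. Gaussian laws are determined by their moments, so its partners have the same joint law.

Next, every element of $\mathcal H_j$ is a limit, in every $L^m$, of polynomials in elements of $\mathcal W_1,\dots,\mathcal W_j$. This follows by induction on $j$. Indeed, $\mathcal H_j=\mathcal W_j\oplus\mathcal I_j$, and
$$X_{\Pi_j(fg)}=X_fX_g-\sum_{i<j}X_{\Pi_i(fg)},$$
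where all variables on the right have degree less than $j$. Hölder's inequality handles the product.

Consequently, $(X_{p_1},\dots,X_{p_k})$ is an $L^2$ limit of polynomials in finite Gaussian families. Since mixed moments agree, the same polynomials in the partners converge to $(Y_{p_1},\dots,Y_{p_k})$. The two vectors thus have the same law. By (2), this law gives no mass to the coordinate hyperplanes. Each sign pattern therefore has the same limiting probability under $\gamma$ and $P^{(T)}$, which contradicts the choice of the counterexamples. □
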